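\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\it Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{corollary}{\it Corollary}
\newtheorem{definition}{\it Definition}
\newtheorem{example}{\it Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\BE}{B_{\mathrm E}}
\newcommand{\Con}{C_{\mathrm{on}}}
\newcommand{\Coff}{C_{\mathrm{off}}}

\begin{document}

\title{Sharp Prophet Inequalities for Data Freshness and Update Cost under Bernoulli and Renewal Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a discrete-time system in which a server pays a fixed cost for each update of its data, and each request incurs a staleness cost given by a common non-decreasing function of the \emph{Age-of-Information (AoI)}. Under Bernoulli requests, a threshold-based policy is known to be the best online policy, and in simulations it comes close to an offline policy that knows all requests in advance. We determine exactly how large the gap in long-term average cost can be. For every Bernoulli rate, staleness function, and update cost, the optimal threshold costs at most $\Gamma=1.2859\ldots$ times the offline optimum, and no online policy has a smaller guarantee. The constant comes from Erlang's loss formula. More generally, for every renewal request process, we show that step functions are the worst staleness functions and that the fraction of cost saved by foresight in the extremal instances is the blocking probability of a loss system. This yields the exact set of factors within which online policies can match the staleness and the update rate of every offline policy simultaneously. Over all renewal processes, the sharp ratio is $e/(e-1)$.
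\end{abstract}

\section{Introduction}
Services that report traffic conditions, prices, or weather answer their users from a local copy of changing data. Refreshing the copy costs money or bandwidth, while an old copy disappoints the users who read it. The server has to balance these two costs without knowing when the next requests will come. An update is a good investment if many requests follow it and a poor one otherwise.

Liu, Li, Zheng, Hou, and Ji~\cite{liu} formulated this tradeoff in terms of the \emph{Age-of-Information (AoI)}~\cite{kaul}. Each update costs $p$, and a request served at AoI $\Delta$ costs $f(\Delta)$. They proved that a threshold-based policy is optimal among online policies under Bernoulli requests. Their experiments suggest more: for linear and quadratic $f$, this policy is close to the optimal \emph{offline} policy, which knows every request time. They give no bound on the gap.

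The gap measures the most that any prediction of requests could save. It is difficult to bound sharply, because the offline cost is the value of a dynamic program over a random sequence and $f$ ranges over an infinite-dimensional class. In this work, we find its exact worst case. Our contributions are the following.

\emph{First}, for renewal requests, we split any instance into instances with step staleness functions without lowering the optimal online cost. We then show that the offline cost of a step instance is the throughput of a loss system whose number of servers equals the update cost.

\emph{Second}, for each renewal process, we obtain the exact worst-case ratio of online to offline cost. We also characterize all pairs $(\alpha,\beta)$ such that, for every $f$, every offline policy can be matched online with $\alpha$ times its staleness and $\beta$ times its update rate (Theorem~\ref{thm:main}). The guarantees carry over to multiple contents with additive costs and a shared average budget.

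\emph{Third}, in the Bernoulli model of~\cite{liu}, we prove that the worst-case ratio is
\begin{equation}\label{eq:Gamma}
\begin{aligned}
\Gamma&\triangleq1+\max_{1\le\rho\le2}\frac{4}{\rho^2+2\rho+4+\frac{12(2\rho+1)}{\rho^2(\rho+3)}}\\
&=1.28590\ldots
\end{aligned}
\end{equation}
(Theorem~\ref{thm:bern}). Thus, perfect prediction of Bernoulli requests always saves less than $22.24\%$ of the cost, and it can save more than $22.23\%$.

\emph{Finally}, we show that the worst case over all renewal processes is $e/(e-1)$, which bursty requests approach (Theorem~\ref{thm:renewal}).

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:reductions} gives the two reductions. Sections~\ref{sec:renewal} and~\ref{sec:bern} treat renewal and Bernoulli requests. Section~\ref{sec:numerical} evaluates some nearly extremal instances, and Section~\ref{sec:conclusion} concludes.

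\section{Related Work}\label{sec:related}
Freshness has been weighed against refresh cost in several stochastic models~\cite{ling,abol}, and the Pull model measures it only when users ask for the data~\cite{pull}. We take the model from~\cite{liu}, together with the observation that updates can be postponed to request times and the renewal calculation of the cost of a threshold. That work optimizes within the class of online policies. Our benchmark is the offline optimum.

A second line of research gives competitive ratios for AoI plus transmission cost, with random packet generation~\cite{saurav} or adversarial channels and costs~\cite{hsu,liu2}. Our offline problem is a form of dynamic lot sizing~\cite{ww}, for which deterministic online rules cannot beat the ratio $2$ on adversarial demand~\cite{vdh}. Randomization gives the ratio $e/(e-1)$ for rent-or-buy problems and TCP acknowledgment~\cite{kmmo,kkr,bjn}. That constant in Theorem~\ref{thm:renewal} is therefore to be expected, and our matching example adapts the usual ski-rental distribution. Adversarial analyses do not identify the ratio for a given request process.

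Comparisons between the expected online and offline optima are called prophet inequalities in optimal stopping~\cite{hk}. The closest such results to ours concern aggregation under Poisson arrivals. Mari et al.~\cite{mari} prove a constant ratio on trees, and Lu, Ren, and Liu~\cite{lu} determine the optimal ratio, about $1.409$, for TCP acknowledgment. In those problems, a request waits for a \emph{later} service and pays a linear delay. Here, it is answered at once from an \emph{earlier} update, and the worst case is taken over all non-decreasing penalties.

Two of our tools are classical. The sample-path identity behind Lemma~\ref{lem:loss} is a case of the duality between packing and piercing intervals (compare~\cite{greene,faigle}); we prove the form that we need. We also use the integral representation of Erlang's formula~\cite{jagerman}. To our knowledge, the reduction to critical step instances, the resulting characterization, and the constant $\Gamma$ are new.

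\section{System Model and Problem Formulation}\label{sec:model}
Requests arrive in time-slots $r_1<r_2<\cdots$. We set $r_0=0$ and assume throughout that they form a \emph{renewal process}: the gaps $r_j-r_{j-1}$ are i.i.d.\ positive integers with a known law. For integers $x,a\ge0$, define
\[
\nu(x)\triangleq\Prob(x\in\{r_0,r_1,\ldots\}),\qquad m(a)\triangleq\sum_{x=0}^a\nu(x).
\]
Thus, $m(a)$ is the expected number of requests in $a+1$ consecutive slots that begin with a request, and $m(a)\to\infty$. In the Bernoulli($\lambda$) process, with $0<\lambda<1$, each slot independently contains a request with probability $\lambda$, so $m(a)=1+\lambda a$.

The data is fresh in slot $0$, and the server may update it in any later slot. The AoI $\Delta(t)$ is the time since the last update in or before slot $t$. The staleness function $f$ is finite and non-decreasing, with $f(0)=0$. Let $S(N)\triangleq\sum_{j=1}^Nf(\Delta(r_j))$, and let $U(N)$ count the updates in slots $1,\ldots,r_N$. The average staleness, update rate, and average cost of a policy are
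\begin{gather*}
\bar S\triangleq\limsup_{N\to\infty}\frac{\E[S(N)]}{N},\qquad
\bar U\triangleq\limsup_{N\to\infty}\frac{\E[U(N)]}{N},\\
\bar C\triangleq\limsup_{N\to\infty}\frac{\E[S(N)+pU(N)]}{N},
\end{gather*}
where $p>0$ is the update cost.

An \emph{online} policy decides in slot $t$ from the arrivals up to and including $t$. An \emph{offline} policy sees the whole sequence. Both may randomize. We write $\Con$ and $\Coff$ for the infima of $\bar C$ over the two classes.

The \emph{threshold-based policy} with threshold $\tau\ge1$ updates exactly when a request would otherwise see an AoI of at least $\tau$. By the renewal reward theorem, its average staleness and update rate are
\begin{equation}\label{eq:threshold}
\bar S_\tau=\frac{\sum_{x<\tau}\nu(x)f(x)}{m(\tau-1)},\qquad \bar U_\tau=\frac1{m(\tau-1)}.
\end{equation}
We allow $\tau=\infty$, which never updates and has the limiting values $\bar S_\infty=\sup f$ and $\bar U_\infty=0$.

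We seek the smallest factor by which $\Coff$ must be multiplied to bound $\Con$ for all $f$ and $p$, and call it the \emph{prophet ratio} of the process. Since a server may have an update budget rather than a price, we also compare the two costs separately.

\begin{definition}
A pair $(\alpha,\beta)$ of positive numbers is \emph{achievable} for a request process if, for every $f$ and every offline policy with finite $\bar S$ and $\bar U$, some online policy has average staleness at most $\alpha\bar S$ and update rate at most $\beta\bar U$.
\end{definition}

\section{Reduction to a Loss System}\label{sec:reductions}
This section makes two reductions. The first replaces $f$ by step functions, and the second solves the offline problem for a step function.

\subsection{Critical Step Instances}
Given $f$, call a level $g\ge0$ \emph{admissible at price} $p\ge0$ if
\begin{equation}\label{eq:adm}
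\sum_{x\ge0}\nu(x)q(x)\le p,\quad\text{where } q(x)\triangleq(g-f(x))^+.
\end{equation}
The following preliminary lemma puts the threshold optimality of~\cite{liu} in the form that we need for renewal requests.

\begin{lemma}\label{lem:online}
Let $p>0$. Every level $g$ admissible at price $p$ satisfies $g\le\Con$. Moreover, $\Con=\min_{1\le\tau\le\infty}(\bar S_\tau+p\bar U_\tau)$, and this level is admissible.
\end{lemma}

The proof is in Appendix~\ref{app:online}. The sum in~\eqref{eq:adm} bounds the expected saving from one update, relative to paying $g$ per request. If it is at most $p$, no online update makes a profit.

For an integer $a\ge0$, let $f_a(x)\triangleq\mathbf 1\{x>a\}$, and write $S^{a}(N)$ for the total staleness under $f_a$. We call the instance $f=f_a$, $p=m(a)$ \emph{critical}. In it, updating at a stale request exactly breaks even in expectation, and $\Con=1$. Every instance dominates a combination of critical ones.

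\begin{lemma}\label{lem:layers}
Let $g$ be admissible at price $p$, and set $w_a\triangleq q(a)-q(a+1)\ge0$. Then $\sum_aw_a=g$. For every $\kappa>0$, every policy, and every sample path,
\[
S(N)+\kappa pU(N)\ge\sum_{a\ge0}w_a\bigl[S^a(N)+\kappa m(a)U(N)\bigr].
\]
\end{lemma}

\begin{proof}
The function $q$ is non-increasing and $\sum_x\nu(x)=\infty$, so~\eqref{eq:adm} forces $q(x)\to0$. Hence $\sum_{a\ge x}w_a=q(x)$, and in particular $\sum_aw_a=g$. It follows that
\begin{align*}
\sum_aw_af_a(x)&=g-q(x)\le f(x),\\
\sum_aw_am(a)&=\sum_x\nu(x)q(x)\le p.
\end{align*}
Sum the first inequality over the AoI values of the $N$ requests, multiply the second by $\kappa U(N)$, and add.
\end{proof}

Any monotone function is a sum of steps. What matters here is that, after truncation at $g=\Con$, the update cost is large enough to give every step its critical price.

\subsection{The Offline Cost of a Step Instance}
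Offer the requests to an auxiliary \emph{loss system} with $c$ servers, all initially idle. A request in slot $t$ that finds an idle server holds it during slots $t,\ldots,t+a$. Otherwise, the request is lost. Let $B(c,a)$ be the limit of the expected fraction of the first $N$ requests that are lost. The limit exists because the state at request times is a finite Markov chain. We extend $B(\cdot,a)$ to real $c\ge0$ by linear interpolation between integers.

\begin{lemma}\label{lem:loss}
Let $f=f_a$, and let $c>0$ be real. Every offline policy satisfies
\[
\liminf_{N\to\infty}\frac{\E[S^a(N)+cU(N)]}{N}\ge1-B(c,a).
\]
For every $\epsilon>0$, some offline policy has $\bar S+c\bar U\le1-B(c,a)+\epsilon$. In particular, $\Coff=1-B(p,a)$.
\end{lemma}

The full argument is in Appendix~\ref{app:loss}. For integer $c$, one update keeps at most $c$ accepted requests fresh, so each accepted request costs at least one unit. Conversely, each lost request ends a window containing exactly $c$ accepted requests, and these pay for an update at the start of the window.

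Lemmas~\ref{lem:layers} and~\ref{lem:loss} and Fatou's lemma give our main inequality. If $g$ is admissible at price $p$, then every offline policy satisfies
\begin{multline}\label{eq:key}
\liminf_{N\to\infty}\frac{\E[S(N)+\kappa pU(N)]}{N}\\
\ge\sum_{a\ge0}w_a\bigl[1-B(\kappa m(a),a)\bigr].
\end{multline}

\section{Exact Guarantees for Renewal Requests}\label{sec:renewal}
We now show that one function of the request process determines the worst case:
\[
b(\kappa)\triangleq\sup_{a\ge0}B(\kappa m(a),a),\qquad\kappa>0.
\]
It involves neither $f$ nor $p$, and it is less than $1$ by Appendix~\ref{app:renewal}.

\begin{theorem}\label{thm:main}
Fix any renewal request process.
\begin{enumerate}
\item Its prophet ratio is $1/(1-b(1))$.
\item A pair $(\alpha,\beta)$ is achievable if and only if
\begin{equation}\label{eq:region}
\alpha\bigl(1-b(\beta/\alpha)\bigr)\ge1.
\end{equation}
In that case, the online policy can be threshold-based, with its threshold drawn once from at most two consecutive values.
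\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. The guarantees follow from~\eqref{eq:key}, and the critical step instances show that they cannot be improved. The policy in the second part is explicit: when $0<\beta\bar U<1$, it mixes two consecutive thresholds so as to update at rate $\beta\bar U$. It does not need to know $f$.

Since staleness and updates are controlled separately, the guarantee extends to several contents.

\begin{corollary}
Consider finitely many contents that are requested and updated separately. Each has its own staleness function and a renewal request process satisfying~\eqref{eq:region}; the processes may be dependent. For any offline policy with finite averages $(\bar S^{(i)},\bar U^{(i)})$, randomized thresholds achieve at most $(\alpha\bar S^{(i)},\beta\bar U^{(i)})$ for all contents $i$ at once. In particular, any non-negative weighted sum of staleness grows by a factor of at most $\alpha$, and any shared average update budget by at most $\beta$.
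\end{corollary}

\begin{proof}
Restricted to one content, the offline policy is a randomized offline policy. Apply Theorem~\ref{thm:main} to each content.
\end{proof}

Next, we take the worst case over request processes.

\begin{theorem}\label{thm:renewal}
A pair $(\alpha,\beta)$ is achievable for all renewal request processes if and only if $\alpha(1-e^{-\beta/\alpha})\ge1$. The supremum of their prophet ratios is $e/(e-1)$.
\end{theorem}

We prove this in Appendix~\ref{app:renewal}. Each additional server captures at least a fraction $1/m(a)$ of the requests lost by the earlier servers, which gives $b(\kappa)\le e^{-\kappa}$. Well-separated bursts of geometric size approach equality.

\section{The Sharp Constant for Bernoulli Requests}\label{sec:bern}
For Bernoulli requests, the loss system can be solved. Recall Erlang's loss formula
\[
\BE(c,\rho)\triangleq\frac{\rho^c/c!}{\sum_{k=0}^c\rho^k/k!},\qquad c=0,1,\ldots,
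\]
which we also interpolate linearly in $c$.

\begin{lemma}\label{lem:erlang}
Assume Bernoulli($\lambda$) requests, and let $X$ be binomial with parameters $a$ and $\lambda$. For integers $1\le c\le a$,
\begin{equation}\label{eq:binomial}
\frac1{B(c,a)}=1+\frac{\Prob(X\le c-1)}{(1-\lambda)\Prob(X=c)}.
\end{equation}
For all real $c\ge0$, we have $B(c,a)\le\BE(c,\lambda a)$. If $a\to\infty$ with $\lambda a=\rho>0$ fixed, then $B(c,a)\to\BE(c,\rho)$.
\end{lemma}

The proof, in Appendix~\ref{app:erlang}, identifies the stationary law of the last $a+1$ acceptance decisions and compares two integrals. At the critical price, it leaves us with a function of one variable.

\begin{lemma}\label{lem:max}
Let $G(\rho)\triangleq\BE(1+\rho,\rho)$. Its maximum over $\rho\ge0$ is attained in $[1,2]$ and equals $1-1/\Gamma=0.22233\ldots$. Also, $G(\rho)\le\rho^{-1/2}$ for $\rho>0$.
\end{lemma}

Appendix~\ref{app:max} proves this by explicit inequalities. We can now settle the model of~\cite{liu}.

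\begin{theorem}\label{thm:bern}
Assume Bernoulli($\lambda$) requests. For all $\lambda$, $f$, and $p$, the optimal threshold-based policy has average cost
\[
\Con\le\Gamma\cdot\Coff,
\]
with $\Gamma=1.28590\ldots$ as in~\eqref{eq:Gamma}. No smaller constant holds for all $\lambda$, $f$, and $p$, even for randomized online policies. Moreover, $(\alpha,\beta)$ is achievable for every $\lambda$ if and only if
\begin{equation}\label{eq:erlangregion}
\BE\Bigl(\frac\beta\alpha(1+\rho),\rho\Bigr)\le1-\frac1\alpha\quad\text{for all }\rho>0.
\end{equation}
In particular, $(\Gamma,\Gamma)$ is achievable.
\end{theorem}

\begin{proof}
Since $m(a)=1+\lambda a$, Lemma~\ref{lem:erlang} and the continuity of $\BE$ at $\rho=0$ give
\[
\sup_{0<\lambda<1}b(\kappa)=\sup_{\rho>0}\BE(\kappa(1+\rho),\rho).
\]
Apply Theorem~\ref{thm:main}, using Lemma~\ref{lem:max} for $\kappa=1$.
\end{proof}

\textit{Remark 1:} Both factors in~\eqref{eq:erlangregion} must exceed $1$. Positivity of $\BE$ forces $\alpha>1$. If $\kappa=\beta/\alpha<1$, the choice $\rho=2/\kappa-1$ gives $\beta\ge1+\kappa^2/4$. Thus, with equal update budgets, there is no uniform bound on the staleness ratio. With $28.6\%$ more updates, the ratio is at most $1.286$.

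For a particular $f$, inequality~\eqref{eq:key} can give much more than the worst-case bound.

\begin{example}[Linear staleness]
Let $f(\Delta)=\Delta$ under Bernoulli($\lambda$) requests, and put $g=\Con$. Then $w_a\le1$ for all $a$, and $w_a=0$ for $a\ge g$. Since $G(0)=0$, \eqref{eq:key} and Lemmas~\ref{lem:erlang} and~\ref{lem:max} yield
\[
\Coff\ge g-\sum_{1\le a<g}(\lambda a)^{-1/2}\ge g\Bigl(1-\frac2{\sqrt{\lambda g}}\Bigr).
\]
By~\eqref{eq:threshold},
\[
\lambda g\ge\min_{x\ge0}\frac{\lambda p+x^2/2}{1+x}=\sqrt{1+2\lambda p}-1.
\]
Hence $\Con/\Coff\to1$ as $\lambda p\to\infty$.
\end{example}

\section{Numerical Results}\label{sec:numerical}
A simple family of instances is nearly extremal. Users tolerate an AoI of up to $1.5$ mean interarrival times, a stale reply costs $1$, and an update costs $2.5$. These instances are critical, so $\Con=1$, and Lemma~\ref{lem:loss} gives $\Coff=1-\frac12[B(2,a)+B(3,a)]$.

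Table~\ref{tab} evaluates this expression through~\eqref{eq:binomial}; no simulation is involved. Most of the worst-case gap is already present at $\lambda=0.1$. As $\lambda\to0$, the ratio tends to $1943/1511$, which is within $10^{-6}$ of $\Gamma$.

\begin{table}[h]
\centering
\caption{Bernoulli requests with $f=f_a$, $\lambda a=1.5$, and $p=2.5$.}
\label{tab}
\begin{tabular}{ccccc}
\hline
$\lambda$&$a$&$B(2,a)$&$B(3,a)$&$\Con/\Coff$\\
\hline
$0.5$&$3$&$0.2727$&$0.0667$&$1.204$\\
$0.25$&$6$&$0.2941$&$0.1064$&$1.250$\\
$0.1$&$15$&$0.3043$&$0.1241$&$1.273$\\
$0.01$&$150$&$0.3098$&$0.1334$&$1.285$\\
$\to0$&$\to\infty$&$9/29$&$9/67$&$1.286$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
We determined the worst-case value of knowing future requests in the tradeoff between freshness and update cost. For each renewal process, it is given by the blocking probabilities of a loss system. The resulting sharp ratio is $1.2859\ldots$ over Bernoulli processes and $e/(e-1)$ over all renewal processes. Our decomposition relies on a common staleness function and on i.i.d.\ gaps. We do not know the sharp ratios when request rates vary over time or when users reveal individual staleness functions.

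\appendix

\subsection{Proof of Lemma~\ref{lem:online}}\label{app:online}
\begin{proof}
Let $g$ be admissible, and consider an online policy. As in~\cite[Lemma~1]{liu}, postpone every update to the first request in or after its slot. The policy remains online, and neither $S(N)$ nor $U(N)$ increases. Let $I_i$ indicate an update at $r_i$, with $I_0=1$. Since $f\ge g-q$ and $q\ge0$,
\[
S(N)\ge gN-\sum_{i=0}^NI_i\sum_{j\ge i}q(r_j-r_i).
\]
The inner sum is independent of $I_i$, and its mean is $\sum_x\nu(x)q(x)\le p$. Therefore, $\E[S(N)+pU(N)]\ge gN-p$, and $\Con\ge g$.

Let $g^*=\min_\tau(\bar S_\tau+p\bar U_\tau)$. The minimum exists because the value at $\tau=\infty$ is the limit of the values at finite $\tau$. By~\eqref{eq:threshold}, every finite $\tau$ satisfies
\[
\sum_{x<\tau}\nu(x)(g^*-f(x))\le p.
\]
Since $f$ is non-decreasing, the supremum of the left side over $\tau$ is $\sum_x\nu(x)(g^*-f(x))^+$. Thus, $g^*$ is admissible, and $g^*\le\Con$. The reverse inequality holds because threshold-based policies are online.
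\end{proof}

\subsection{Proof of Lemma~\ref{lem:loss}}\label{app:loss}
\begin{proof}
Take servers numbered $1,2,\ldots$, and assign each request to the idle server with the lowest number. For every integer $k$, the first $k$ servers then behave as the loss system with $k$ servers. Give server $k$ the weight $\min\{1,(c-k+1)^+\}$, so that the weights sum to $c$. Let $y_j$ be the weight of the server taken by request $j$, and put $Y(N)=\sum_{j\le N}y_j$. By the linear interpolation in the definition of $B$,
\begin{equation}\label{eq:Y}
\E[Y(N)]/N\to1-B(c,a).
\end{equation}
We use two properties.

(P1) The requests in any $a+1$ consecutive slots have total weight at most $c$, because they take distinct servers.

(P2) If $y_j<1$, the requests in $[r_j-a,r_j]$ have total weight exactly $c$. Indeed, request $j$ takes a server $k>c$, and servers $1,\ldots,k$ are all held by requests from this window.

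\textbf{Step 1): Lower bound.} Each request served at AoI at most $a$ lies in a window $[u,u+a]$, where $u$ is $0$ or an update slot. By (P1), such requests among the first $N$ have total weight at most $c(U(N)+1)$. Every other request has weight at most $1$ and costs $1$. Hence
\[
Y(N)\le S^a(N)+cU(N)+c,
\]
and~\eqref{eq:Y} proves the first claim.

\textbf{Step 2): Upper bound.} Among the first $N$ requests, find the last one with $y_j<1$. Select the window $[r_j-a,r_j]$, and schedule an update in slot $\max\{1,r_j-a\}$. Repeat with the requests before this window until none of weight less than $1$ remains.

The selected windows are disjoint. The requests inside them incur no staleness, and by (P2) their total weight equals the cost of the updates. Every request outside them has weight $1$ and costs at most $1$. Thus, this schedule has $S^a(N)+cU(N)\le Y(N)$.

Now divide the whole sequence into blocks of $N$ requests. Apply the construction to each block, starting with idle servers, and add an update at the last request of the block. The blocks are i.i.d., so the resulting policy satisfies
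\[
\bar S+c\bar U\le(\E[Y(N)]+c)/N.
\]
Taking $N$ large proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\textbf{Step 1): The prophet ratio.} By Lemma~\ref{lem:online}, we may apply~\eqref{eq:key} with $g=\Con$ and $\kappa=1$. This gives $\Coff\ge(1-b(1))\Con$.

In the critical instance $(f_a,m(a))$, the level $1$ is admissible and never updating costs $1$, so $\Con=1$. Lemma~\ref{lem:loss} gives $\Coff=1-B(m(a),a)$. Taking the supremum of the ratios over $a$ proves the first part.

\textbf{Step 2): Sufficiency of~\eqref{eq:region}.} Put $\kappa=\beta/\alpha$, and consider an offline policy with finite $\bar S$ and $\bar U$. Note that~\eqref{eq:region} implies $\alpha\ge1$.

If $\beta\bar U\ge1$, use $\tau=1$, which has zero staleness and update rate $1$. If $\bar U=0$, the bound
\[
S(N)\ge f(a+1)\bigl[N-(a+1)(U(N)+1)\bigr]
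\]
gives $\bar S\ge f(a+1)$ for every $a$, so $\tau=\infty$ suffices.

Otherwise, choose a finite $\tau$ with $\bar U_{\tau+1}\le\beta\bar U\le\bar U_\tau$. Randomize between $\tau$ and $\tau+1$ so that the update rate is $\beta\bar U$, and let $\bar S'$ be the resulting average staleness. Define
\[
g=f(\tau),\qquad p=\sum_{x<\tau}\nu(x)(g-f(x)).
\]
Then $g$ is admissible at price $p$. By~\eqref{eq:threshold}, both thresholds have average cost $g$ at this price, so $\bar S'+p\beta\bar U=g$. On the other hand, \eqref{eq:key} and~\eqref{eq:region} give
\[
\alpha\bar S+p\beta\bar U=\alpha(\bar S+\kappa p\bar U)\ge\alpha(1-b(\kappa))g\ge g.
\]
Hence $\bar S'\le\alpha\bar S$.

\textbf{Step 3): Necessity.} Suppose that $(\alpha,\beta)$ is achievable, and fix $a$ and $\epsilon>0$. For $f=f_a$, take the offline policy of Lemma~\ref{lem:loss} with $c=\kappa m(a)$. The online policy that matches it costs at least $1$ at price $m(a)$. Therefore,
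\[
1\le\alpha\bar S+m(a)\beta\bar U\le\alpha\bigl[1-B(\kappa m(a),a)+\epsilon\bigr].
\]
Since $a$ and $\epsilon$ are arbitrary, \eqref{eq:region} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:renewal}}\label{app:renewal}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show that the supremum of $b(\kappa)$ over renewal processes is $e^{-\kappa}$.

\textbf{Step 1): Upper bound.} Fix $a$, write $m=m(a)$ and $B_k=B(k,a)$, and number the servers as in Appendix~\ref{app:loss}. Server $k+1$ takes a fraction $B_k-B_{k+1}$ of the requests. Every request lost by the first $k+1$ servers arrives in the $a$ slots after a request taken by server $k+1$.

Whether request $j$ takes that server depends only on $r_1,\ldots,r_j$. Given these times, the expected number of requests in the next $a$ slots is $m-1$. Consequently,
\[
B_{k+1}\le(m-1)(B_k-B_{k+1}),
\]
that is, $B_{k+1}\le(1-1/m)B_k$. Since $B_0=1$, for $0\le\theta<1$ we obtain
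\[
B(k+\theta,a)\le\Bigl(1-\frac\theta m\Bigr)\Bigl(1-\frac1m\Bigr)^k\le e^{-(k+\theta)/m}.
\]
Thus, $b(\kappa)\le e^{-\kappa}$.

\textbf{Step 2): Lower bound.} Let a gap equal $1$ with probability $1-\epsilon$ and $a+1$ with probability $\epsilon$. The requests form independent bursts whose size $K$ is geometric with mean $1/\epsilon$, and $m(a)\le1/\epsilon$. Each burst finds all servers idle. With $c$ servers, a burst of size $K\le a+1$ loses $(K-c)^+$ requests, and this expression is linear in $c$ between integers. Hence
\[
B(\kappa m(a),a)\ge\E\bigl[(\epsilon K-\kappa)^+\mathbf 1\{K\le a+1\}\bigr].
\]
Let $a\to\infty$ and then $\epsilon\to0$. The variable $\epsilon K$ has bounded second moment and converges in law to an exponential variable with mean $1$. The right side therefore tends to $e^{-\kappa}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:erlang}}\label{app:erlang}
\begin{proof}
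By interpolation, it suffices to treat integer $c$. We have $B(0,a)=1$, and $B(c,a)=0$ for $c>a$, so assume $1\le c\le a$.

Let $z_t$ indicate that a request is accepted in slot $t$. The word $(z_{t-a},\ldots,z_t)$ is a Markov chain. A transition drops the first bit and appends a new one, which is Bernoulli($\lambda$) if the remaining bits contain fewer than $c$ ones and is $0$ otherwise.

Consider the law of $a+1$ independent Bernoulli($\lambda$) bits conditioned to contain at most $c$ ones. Under it, the first $a$ bits and the last $a$ bits have the same distribution. Given the first $a$ bits, the last bit follows the transition rule. This law is therefore stationary. It is the only stationary law, since the zero word is reachable from every state.

Dividing the stationary acceptance rate by $\lambda$ gives
\[
1-B(c,a)=\frac{\Prob(X\le c-1)}{\Prob(X\le c-1)+(1-\lambda)\Prob(X=c)},
\]
which is~\eqref{eq:binomial}.

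Next, put $\rho=\lambda a$. In the identity
\[
\Prob(X\le c-1)=c\binom ac\int_\lambda^1x^{c-1}(1-x)^{a-c}\,dx,
\]
substitute $1-x=(1-\lambda)e^{-y/a}$. Then~\eqref{eq:binomial} becomes
\[
\frac1{B(c,a)}=1+\frac c\rho\int_0^\infty\Bigl(1+\frac{a(e^{y/a}-1)}\rho\Bigr)^{c-1}e^{-y}\,dy.
\]
The binomial theorem and integration by parts give
\begin{equation}\label{eq:integral}
\begin{aligned}
\frac1{\BE(c,\rho)}&=\int_0^\infty\Bigl(1+\frac y\rho\Bigr)^ce^{-y}\,dy\\
&=1+\frac c\rho\int_0^\infty\Bigl(1+\frac y\rho\Bigr)^{c-1}e^{-y}\,dy.
\end{aligned}
\end{equation}
The quantity $a(e^{y/a}-1)$ decreases to $y$ as $a\to\infty$. This proves the inequality and, by dominated convergence, the limit.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:max}}\label{app:max}
\begin{proof}
We compute the maximum on $[1,2]$, find that it exceeds $2/9$, and show that $G\le2/9$ elsewhere.

For integer $c$, write $\BE(c,\rho)=\rho^c/P_c$, where $P_0=1$ and $P_c=\rho^c+cP_{c-1}$. For an integer $k\ge0$ and $\rho\in[k,k+1]$,
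\begin{equation}\label{eq:G}
G(\rho)=(k+1-\rho)\frac{\rho^{k+1}}{P_{k+1}}+(\rho-k)\frac{\rho^{k+2}}{P_{k+2}}.
\end{equation}

\textbf{Case 1): $1\le\rho\le2$.} Equation~\eqref{eq:G} simplifies to $G=4\rho^2(\rho+3)/(P_2P_3)=4/J$, where
\[
J(\rho)=\rho^2+2\rho+8+\frac{24}{\rho(\rho+3)}+\frac{12}{\rho^2(\rho+3)}.
\]
Thus, $1/(1-G)=1+4/(J-4)$, whose maximum is $\Gamma$ by~\eqref{eq:Gamma}. The last two terms of $J$ are log-convex, so $J''\ge2$. Also, $J(3/2)=1943/108$ and $J'(3/2)=-1/243$. Hence
\[
\frac{1943}{108}-\frac1{4\cdot243^2}\le\min_{[1,2]}J\le\frac{1943}{108}.
\]
This gives $1.285903<\Gamma<1.285904$ and $\max_{[1,2]}G\ge432/1943>2/9$.

\textbf{Case 2): $0\le\rho\le1$.} Here $G=2\rho/(P_1P_2)$, and
\[
P_1P_2-9\rho=\rho^3+(1-\rho)(2-3\rho).
\]
The last product is at least $-1/12$. It is negative only if $\rho>2/3$, in which case $\rho^3>8/27$. Thus, $G\le2/9$.

\textbf{Case 3): $2\le\rho\le3$.} Here $G=6\rho^3(\rho^2+6\rho+12)/(P_3P_4)$. With $\theta=\rho-2$,
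\begin{multline*}
P_3P_4-27\rho^3(\rho^2+6\rho+12)=336-416\theta+360\theta^2\\
+1092\theta^3+658\theta^4+171\theta^5+21\theta^6+\theta^7.
\end{multline*}
The first three terms form a quadratic with negative discriminant, and the others are non-negative. Again, $G\le2/9$.

\textbf{Case 4): $\rho\ge3$.} For real $c\ge0$, define
\[
R(c)\triangleq\int_0^\infty(1+y/\rho)^ce^{-y}\,dy.
\]
This function is increasing and, by H\"older's inequality, log-convex. As in~\eqref{eq:integral}, it equals $1/\BE(c,\rho)$ at integers and satisfies $R(c)=1+(c/\rho)R(c-1)$ for $c\ge1$.

The substitution $y=\rho(e^{v/\sqrt\rho}-1)$ gives
\[
\frac{R(\rho-1)}{\sqrt\rho}=\int_0^\infty\exp\Bigl(-\sum_{i\ge2}\frac{v^i}{i!\,\rho^{i/2-1}}\Bigr)dv.
\]
The right side increases with $\rho$, and at $\rho=3$ it equals $17/(9\sqrt3)>1.09$. Applying the recursion twice, we get
\[
R(\rho+1)\ge2+\frac1\rho+1.09\Bigl(\sqrt\rho+\frac1{\sqrt\rho}\Bigr)\ge4.85,
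\]
because the middle expression increases on $[3,\infty)$. It follows that
\[
\frac{R(\rho+2)}{R(\rho+1)}=1+\frac2\rho+\frac1{R(\rho+1)}<2.
\]
By log-convexity, $s\triangleq(\ln R)'(\rho+1)$ lies in $[0,\ln2]$, and $R(c)\ge R(\rho+1)e^{s(c-\rho-1)}$ for all $c\ge0$.

By~\eqref{eq:G}, $G(\rho)=\E[1/R(\rho+1+Z)]$ for a variable $Z$ with mean zero and values in an interval of length $1$. Hoeffding's lemma~\cite{hoeffding} states that any such variable satisfies $\E[e^{-sZ}]\le e^{s^2/8}$. Hence
\[
G(\rho)\le\frac{e^{(\ln2)^2/8}}{4.85}<\frac{1.07}{4.85}<\frac29.
\]

Finally, $G(\rho)\le1/R(\rho-1)\le\rho^{-1/2}$ for $\rho\ge3$. For $0<\rho<3$, we have $G(\rho)<1/4<\rho^{-1/2}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{liu} Z.~Liu, B.~Li, Z.~Zheng, Y.~T.~Hou, and B.~Ji, ``Towards optimal tradeoff between data freshness and update cost in information-update systems,'' arXiv:2204.14123, 2022.
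\bibitem{kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{ling} Y.~Ling and J.~Mi, ``An optimal trade-off between content freshness and refresh cost,'' \emph{J. Appl. Probab.}, vol.~41, 2004.
\bibitem{abol} B.~Abolhassani, J.~Tadrous, A.~Eryilmaz, and S.~Y\"uksel, ``Optimal push and pull-based edge caching for dynamic content,'' arXiv:2401.03613, 2024.
\bibitem{pull} F.~Li, Y.~Sang, Z.~Liu, B.~Li, H.~Wu, and B.~Ji, ``Waiting but not aging: Optimizing information freshness under the pull model,'' \emph{IEEE/ACM Trans. Netw.}, vol.~29, 2021.
\bibitem{saurav} K.~Saurav and R.~Vaze, ``Minimizing the sum of age of information and transmission cost under stochastic arrival model,'' in \emph{Proc. IEEE INFOCOM}, 2021.
\bibitem{hsu} Y.-P.~Hsu and Y.-H.~Tseng, ``Timely information updating for mobile devices without and with ML advice,'' arXiv:2512.17381, 2025.
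\bibitem{liu2} Z.~Liu, K.~Zhang, B.~Li, Y.~Sun, Y.~T.~Hou, and B.~Ji, ``Learning-augmented online minimization of age of information and transmission costs,'' arXiv:2403.02573, 2024.
\bibitem{ww} H.~M.~Wagner and T.~M.~Whitin, ``Dynamic version of the economic lot size model,'' \emph{Management Sci.}, vol.~5, 1958.
\bibitem{vdh} W.~van den Heuvel and A.~P.~M.~Wagelmans, ``Worst-case analysis for a general class of online lot-sizing heuristics,'' \emph{Oper. Res.}, vol.~58, 2010.
\bibitem{kmmo} A.~R.~Karlin, M.~S.~Manasse, L.~A.~McGeoch, and S.~Owicki, ``Competitive randomized algorithms for nonuniform problems,'' \emph{Algorithmica}, vol.~11, 1994.
\bibitem{kkr} A.~R.~Karlin, C.~Kenyon, and D.~Randall, ``Dynamic TCP acknowledgment and other stories about $e/(e-1)$,'' \emph{Algorithmica}, vol.~36, 2003.
\bibitem{bjn} N.~Buchbinder, K.~Jain, and J.~Naor, ``Online primal-dual algorithms for maximizing ad-auctions revenue,'' in \emph{Proc. ESA}, 2007.
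\bibitem{hk} T.~P.~Hill and R.~P.~Kertz, ``Comparisons of stop rule and supremum expectations of i.i.d.\ random variables,'' \emph{Ann. Probab.}, vol.~10, 1982.
\bibitem{mari} M.~Mari, M.~Paw{\l}owski, R.~Ren, and P.~Sankowski, ``Online multi-level aggregation with delays and stochastic arrivals,'' in \emph{Proc. ISAAC}, 2024.
\bibitem{lu} T.~Lu, R.~Ren, and S.~Liu, ``Stochastic aggregation with prescribed resources and additive delay,'' arXiv:2611.13757, 2026.
\bibitem{greene} C.~Greene, ``Some partitions associated with a partially ordered set,'' \emph{J. Combin. Theory Ser. A}, vol.~20, 1976.
\bibitem{faigle} U.~Faigle and W.~M.~Nawijn, ``Note on scheduling intervals on-line,'' \emph{Discrete Appl. Math.}, vol.~58, 1995.
\bibitem{jagerman} D.~L.~Jagerman, ``Some properties of the Erlang loss function,'' \emph{Bell Syst. Tech. J.}, vol.~53, 1974.
\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.
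\end{thebibliography}

\end{document}
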